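# Piecewise Linear Homeomorphisms: Undecidable Training in the Scalar Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph intersection (GI) algorithm of Groff, Koditschek and Khargonekar trains a scalar piecewise linear homeomorphism (PLH) by fitting a line in each cell and moving the knots to the intersections of neighboring lines. It has a local convergence theorem and is fast in experiments. We prove limits on any global guarantee, in exact arithmetic, for both versions of the algorithm. We show that i) in the "approximation" setting there is one fixed PLH target with rational vertices for which it is undecidable whether three cell GI converges from a given rational partition to the best approximant, and ii) in the "estimation" setting, deciding convergence is PSPACE-hard and convergent runs can be exponentially long, even on equally spaced noiseless samples. In our runs every iterate is invertible and no knot moves more than a third of a cell. The results apply to every implementation that accepts such steps, however it treats other steps.

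## 1 Introduction

Many applications call for a learned change of coordinates that can be inverted in closed form. Groff, Koditschek and Khargonekar [1] proposed PLH approximants for this purpose, together with the GI algorithm for training them. They proved that GI converges when the target is piecewise linear with as many cells as the approximant and the initial knots are close to the true ones. Their experiments on other targets showed a cost comparable to that of one polynomial least squares fit. They called for a fuller convergence analysis, pointing to more general targets and to the "Special Rules" that handle badly placed intersections.

One might hope for a bound on the training time, or at least a test for whether a given initialization will succeed. We show that neither can be computed for general piecewise linear targets. With just two moving knots, the approximation version of GI runs a universal computer. The target agrees with a three cell PLH $f^*$ outside arbitrarily short intervals at the ends of the domain. Moreover, $f^*$ is its unique best approximant, and GI converges locally to $f^*$ exactly as in [1]. Yet the basin of $f^*$ is undecidable.

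On finite data, undecidability gives way to PSPACE-completeness, and we determine the worst case number of iterations up to a constant factor in the exponent. Neither construction needs a Special Rule.

### 1.1 Background Literature

The closest work is [1] and its multidimensional successor [2], both of which prove local convergence for piecewise linear targets. Closely related updates appear in Breiman's hinge finding algorithm [3], Muggeo's segmented regression [4], and the convex fitting method of Magnani and Boyd [5]. It is known that such iterations can fail to converge [5, 6]. We know of no earlier undecidability result, PSPACE-hardness result, or exponential lower bound on convergent runs for them. The analogous results for $k$-means are Vattani's exponential lower bound in the plane [7] and the PSPACE-completeness theorem of Roughgarden and Wang [8].

Purpose-built dynamical systems can simulate Turing machines in low dimension [9, 10], and can have sinks with noncomputable basins [11]. We borrow three standard ideas: Minsky's reduction to a single register [12], in a form similar to Conway's [13]; the storage of an integer as an exponentially small distance; and the fact that passing a saddle raises such a distance to a power.

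The difficulty here is that we cannot choose the planar map. It is determined by one piecewise linear function of one variable, and it must have exactly invariant lines and exactly matched multipliers.

## 2 Graph Intersection Algorithm

### 2.1 Notation

A partition $0=q_0<q_1<\dots<q_n=1$ has cells $Q_i=[q_{i-1},q_i]$ and knots $q_1,\dots,q_{n-1}$. The uniform partition is $q_i=i/n$. A PLH is an increasing piecewise linear homeomorphism of $[0,1]$ with finitely many cells. It is *rational* if its vertices are rational.

### 2.2 Algorithm

One iteration of GI does the following.

1. Compute the least squares line $m_i$ on each cell $Q_i$.
2. Compute the intersection of $m_i$ and $m_{i+1}$ for each $i$.
3. Use these points as the new vertices if they pass an Acceptance Condition. Otherwise apply a Special Rule.

The estimation version fits the data in each cell, and we assign a datum lying on a knot to the left cell. The approximation version fits a target function in $L_2(Q_i)$. When all intersections are accepted, the new iterate is the continuous function formed by $m_1,\dots,m_n$.

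In [1] the Acceptance Condition guards against distant intersections, which may destroy the ordering of the knots. Call a step **tame** if

- the lines are uniquely determined and have positive slopes,
- no two neighboring lines are parallel, and
- each knot moves at most one third of the way across the cell it enters.

A tame step preserves the ordering and yields an invertible iterate. *Throughout, we assume exact arithmetic and that tame steps are accepted.*

The fitted lines depend linearly on the target and reproduce affine functions. Hence the new knots do not change if the target is multiplied by a nonzero constant or has an affine function added to it. Also, strictly increasing targets give lines of positive slope. We may therefore ignore monotonicity during a construction and restore it at the end.

### 2.3 Lower Bounds for the GI Estimation Problem

After a tame step, the iterate depends only on how the $N$ data were divided among the cells. A tame run that reaches a fixed point therefore does so within $\binom{N-1}{n-1}+1$ iterations. This bound merely counts all the divisions, but its exponent has the right order.

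**Theorem 1.** *Consider $n$ cell GI, started from the uniform partition, on $N$ equally spaced noiseless samples of a rational PLH, which may have more than $n$ cells.*

*(a) Deciding whether GI reaches a fixed point through tame steps is PSPACE-complete. It is PSPACE-hard even on instances in which every step is tame.*

*(b) For all $n\ge3$ and $k\ge2$ there is an instance with $N=O(nk^6)$ on which every step is tame and GI reaches a fixed point, but only after at least $k^{n-1}$ iterations.*

Thus, once $N/n$ exceeds an absolute constant, the longest such run on at most $N$ samples has length $\exp\Theta(n\log(N/n))$.

**Lemma 1.** *Let $W\ge1$ be an integer, and let $v_1,\dots,v_{n-1}:\{-W,\dots,W\}\to\mathbb Z$ satisfy $|v_i|\le W/6$. Put $v_0=v_n=0$ and $B=CW^2$, where $C$ is a large absolute integer. There are $N=nB$ equally spaced samples of a rational PLH on which every step from the uniform partition is tame. Each $Nq_i-iB$ stays within $1/4$ of an integer $z_i$, and these integers evolve by*
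$$z_i\leftarrow v_{i-1}(z_{i-1})+4v_i(z_i)+v_{i+1}(z_{i+1}).\tag{1}$$

*Proof.* Scale the domain to $[0,N]$ and sample at the half-integers. Set $V(iB+z)=Bv_i(z)/2$ for $0<i<n$ and $|z|\le W$, and set $V=0$ at all other integers. Use the ordinates $\varphi(t)+d(t)$, where
$$\varphi(t)=\sum_{i=1}^{n-1}(t-iB)_+,\qquad d(t)=V(t+\tfrac12)-V(t-\tfrac12).$$

Suppose all $|z_i|\le W$. Cell $i$ contains the data between $a=(i-1)B+z_{i-1}$ and $b=iB+z_i$. With $H=b-a$ and $\mu=(a+b)/2$, its least squares kernel is
$$K(s,t)=\frac1H+\frac{12(s-\mu)(t-\mu)}{H^3-H}.$$
For $s=(i-1)B$ or $s=iB$, the function $K(s,\cdot)$ has size $O(1/B)$ and slope $O(1/B^2)$ on the cell. Up to $O(W/B^2)$, it equals $4/B$ at the end near $s$ and $-2/B$ at the other end. Summation by parts gives
$$\sum_tK(s,t)d(t)=V(b)K(s,b-\tfrac12)-V(a)K(s,a+\tfrac12)+O(W^2/B),$$
because $V$ has $O(W)$ nonzero values in the cell, each of size $O(BW)$.

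Let $l_i$ be the $i$th line of $\varphi$. It differs from $\varphi$ at $O(W)$ data of the cell, each time by $O(W)$. Writing $v_i$ for $v_i(z_i)$, we obtain
$$(m_i-l_i)(iB)=v_{i-1}+2v_i+O(W^2/B),$$
$$(m_i-l_i)((i-1)B)=-2v_{i-1}-v_i+O(W^2/B).$$
Hence $m_{i+1}-m_i$ has slope $1+O(W/B)$ and vanishes at
$$iB+v_{i-1}+4v_i+v_{i+1}+O(W^2/B).$$
For large $C$ the error is below $1/4$. This proves (1) and preserves $|z_i|\le W$. Each move has length at most $2W+1$, which is less than a third of a cell.

Finally, add a large multiple of $t$ to make the ordinates increasing, and rescale the data into $(0,1)^2$. ∎

*Proof of Theorem 1.* Take any nearest neighbor cellular automaton on sites $1,\dots,n-1$, with states $1,\dots,S$, local rules $\tau_i$, and state $0$ beyond the ends. Put $R=4S+1$, $R_i=R^{\,i\bmod3}$ and $W=6SR^2$. Let $v_i(0)$ be $R_i$ times the initial state of site $i$. For each possible neighborhood $(s,s',s'')$ of that site, set
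$$v_i(R_{i-1}s+4R_is'+R_{i+1}s'')=R_i\,\tau_i(s,s',s'').$$
These arguments are positive, and they are distinct by uniqueness of base $R$ expansions. Set all other values to zero.

By (1) and induction, $v_i(z_i)/R_i$ at iteration $j$ is the state of site $i$ at time $j$. The vector $z$ at iteration $j+1$ encodes the configuration at time $j$ injectively. So GI reaches a fixed point if the automaton does, and otherwise its knots do not converge. Here $N=O(nS^6)$, and the data are computable in polynomial time.

For hardness in (a), simulate a polynomial space Turing machine that freezes on acceptance and flips a bit forever on rejection. For membership, simulate GI while counting up to the bound preceding the theorem. For (b), simulate a machine that counts through all $(n-1)$ digit numbers in base $k$ and then stops. This needs only $S=O(k)$ states. ∎

### 2.4 Undecidability of the GI Approximation Problem

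When the whole target is supplied, a knot position can carry arbitrarily much information, and two knots suffice for any computation. The precise statement is as follows.

**Theorem 2.** *For every $0<\epsilon<1/8$ there are rational PLHs $f$ and $f^*$, and a computable assignment of a rational three cell partition $q(M)$ to each Turing machine $M$, with these properties.*

*(a) The slopes of $f$ lie in $[1-\epsilon,1+\epsilon]$. The function $f^*$ has three cells and equals $f$ on $[\epsilon,1-\epsilon]$. It is the unique best $L_2$ approximant to $f$ among continuous piecewise linear functions with at most three cells.*

*(b) Whenever both knots lie in $[\epsilon,1-\epsilon]$, GI computes the same lines for $f$ as for $f^*$.*

*(c) Every step of GI on $f$ from $q(M)$ is tame. If $M$ halts on empty input, the iterates converge uniformly to $f^*$. Otherwise the knots never enter $[\epsilon,1-\epsilon]$ and do not converge.*

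**Corollary 3.** *For this fixed $f$, convergence of three cell GI from a given rational partition is undecidable. There is a $d_0>0$ such that no computable function of the bit length of the initial partition bounds the time that runs converging to $f^*$ need to come within $d_0$ of it. Convergence from the uniform three cell partition is also undecidable when the input is a rational PLH target.*

### 2.5 Proofs of Theorem 2 and Corollary 3

The knots will circulate near periodic orbits along which the offset of one knot grows while that of the other shrinks. This transfers an integer from one knot to the other, multiplying and dividing it on the way. When the growing offset becomes large enough, the knots leave for the orbit of the next instruction.

**Charts.** Call a target $g$ *centered* if it is orthogonal to all affine functions on $[0,1]$. Equivalently, it has a *potential* $F$ with $F''=g$ and $F=F'=0$ at both endpoints. For affine $p$,
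$$\int_a^b gp=\big[F'p-Fp'\big]_a^b.\tag{2}$$
The fitted lines therefore depend only on the knots and on the values of $F$ and $F'$ there.

Use the coordinates $x=q_1$ and $y=1-q_2$, which are exchanged by reflecting the domain. A *chart* is a pair of cubics $(A,B)$. Its map is the GI update of $(x,y)$ computed from (2), using $A$ for $F$ at $x$ and $B$ for $F$ at $1-y$. This map is smooth wherever neighboring lines are not parallel.

We need one derivative formula. If a cell of length $H$ is enlarged at its endpoint $q$, differentiating the normal equations shows that its line $m$ changes at the rate
$$(g-m)(q)\,\frac{4H-6s}{H^2},\tag{3}$$
where $s$ is the signed distance of the evaluation point from $q$, measured into the cell.

**Lemma 2 (splicing).** *Rational cubics given on finitely many disjoint closed rational intervals can be joined across the gaps to form a $C^2$ function whose second derivative is piecewise linear with rational vertices.*

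*Proof.* On a gap we must match the two end values of $F''$ and, by (2), its two moments. Take the affine interpolant of the end values, and add multiples of the hat functions on the two halves of the gap. The hats have equal mass and different centroids, so the moment equations have a unique solution. It is rational. ∎

The basic chart moves the two knots independently. Put
$$w(\rho)=2(1-\rho)(3\rho-1).$$

**Lemma 3 (stations).** *Let $(x_0,y_0)$ and $(x_1,y_1)$ be rational points of $(0,1/3]^2$ with $x_1/x_0\ge2/3$ and $y_1/y_0\ge2/3$. There is a rational cubic $A$ such that, near $(x_0,y_0)$, the chart $(A,A)$ has nonparallel neighboring lines and its map is a product $(T(x),\tilde T(y))$. Moreover,*
$$T(x_0)=x_1,\qquad T'(x_0)=w(x_1/x_0),\qquad T(x)\ge2x/3,$$
*and likewise for $\tilde T$.*

We call this chart the *station* at $(x_0,y_0)$ aimed at $(x_1,y_1)$.

*Proof.* Choose the affine function $\ell$ that centers
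$$\ell(t)+(x_1-t)\mathbf 1_{[0,x_0]}+(t-1+y_1)\mathbf 1_{[1-y_0,1]}.\tag{4}$$
Let $A$ be the cubic that agrees with the potential of (4) on the middle cell. Since $A''=\ell$, the chart has $m_2=\ell$ for all $(x,y)$.

By (2), the two moments of $m_1-\ell$ on $[0,x]$ do not depend on $x$. They are thus the moments of $x_1-t$ on $[0,x_0]$. With $\rho=x_1/x_0$, these equal $\mu$ and $\mu c$, where
$$\mu=x_0^2(\rho-\tfrac12)>0,\qquad c=x_0\frac{3\rho-2}{6\rho-3}\in[0,x_0/2).\tag{5}$$
Consequently
$$(m_1-\ell)(t)=\frac{\mu}{x^3}\big[(4x-6c)x-(6x-12c)t\big].$$
Near $x_0$ this line has nonzero slope, and its zero is
$$T(x)=\frac{2x}3+\frac{cx}{3x-6c}.$$
Hence $T(x)\ge 2x/3$, $T(x_0)=x_1$, and $T'(x_0)=\frac23-6(\rho-\frac23)^2=w(\rho)$. Reflection gives the claims for $\tilde T$. ∎

**Periodic orbits.** Stations can be joined into cycles. We need cycles of equal length whose multipliers are exact powers of one number. Table 1 supplies them.

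*Table 1: Step ratios and their multipliers.*

| $\rho$ | 2 | 3/2 | 4/3 | 9/7 | 14/15 | 5/6 | 4/5 | 3/4 | 2/3 |
|---|---|---|---|---|---|---|---|---|---|
| $w(\rho)$ | −10 | −7/2 | −2 | −80/49 | 6/25 | 1/2 | 14/25 | 5/8 | 2/3 |

**Lemma 4 (loops).** *Let $\lambda=(5/4)^{22}>100$. For each integer $|i|\le3$ there is a sequence $\rho_1,\dots,\rho_{605}$ of ratios from Table 1 whose 605 partial products are distinct, with*
$$\prod_j\rho_j=1,\qquad \prod_jw(\rho_j)=\lambda^i.$$

*Proof.* The lists
$$(\tfrac43,\tfrac34)\qquad\text{and}\qquad(2,\tfrac32,\tfrac97,\tfrac{14}{15},\tfrac56,\tfrac56,\tfrac45,\tfrac34,\tfrac23)$$
both have product $1$. The products of their multipliers are $-5/4$ and $-4/5$. Take $55+18i$ copies of the first list and $55-4i$ copies of the second. This gives the required length and products.

Assign to each ratio the vector of exponents of $2$ and $3$ in its factorization. These vectors are nonzero, are not all collinear, and sum to zero. Ordered by angle, they trace the boundary of a convex polygon once. Their partial sums are then distinct, and so are the partial products of the ratios. ∎

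**Leaving an orbit.** The next chart redirects both knots by changing only the cubic read by the first. It also preserves the information in the offset of the second. Let $\delta>0$ be rational, and put $J=(\delta,1.01\delta)$.

**Lemma 5 (exits).** *The following holds whenever $\delta$ is below an absolute constant. Let $(A,A)$ be a station at $(x_0,y_0)\in J^2$ whose two ratios are in Table 1. For every $(x',y')\in J^2$ there is a cubic $A^\sharp$ such that, near $(x_0,y_0)$, the chart $(A^\sharp,A)$ has nonparallel neighboring lines and its map $\Psi$ satisfies*
$$\Psi(x_0,y_0)=(x',y'),\qquad \Psi_2(x,y_0)\equiv y',\qquad \partial_y\Psi_2(x_0,y_0)\ne0.$$
*The cubic depends continuously on $(x',y')$ and is rational when that point is rational.*

*Proof.* Use the notation of (4). The coefficients of $\ell$ are $O(\delta^2)$, and the third line at the station is $\nu=\ell+t-1+y_1$. By Table 1, $|y_1/y_0-1|\ge1/15$.

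Put $h=t-1+y'$. Given $\beta$, let $D$ be the affine function that centers
$$(\nu-\beta h)+D\,\mathbf 1_{[0,x_0]}+\beta h\,\mathbf 1_{[1-y_0,1]}.\tag{6}$$
Thus, for affine $p$,
$$\int_0^{x_0}Dp=\beta\int_0^{1-y_0}hp-\int_0^1\nu p.\tag{7}$$
Define $c$ by (5) with $\rho=x'/x_0$, so that $t-c$ is orthogonal to $x'-t$ on $[0,x_0]$. Choose $\beta$ to make (7) vanish for $p=t-c$. Both integrals on the right are then $-1/6+O(\delta)$, so $\beta=1+O(\delta)$. This choice gives $D=\alpha(x'-t)$ for some $\alpha$.

Suppose $\alpha=0$. Then (7) shows that both moments of $\beta h-\nu$ on $[0,1]$ are $O(\delta^2)$, and hence so are its coefficients. Evaluating at $1$ gives $y'-y_1=O(\delta^2)$. This is impossible for small $\delta$, because $|y'/y_0-1|\le1/100$. Hence $\alpha\ne0$.

Let $A^\sharp$ agree with the potential of (6) on the middle cell. Both (4) and (6) equal $\nu$ on the last cell, so $A^\sharp$ and $A$ have the same value and derivative at $1-y_0$. Therefore, when $y=y_0$, the chart has $m_2=\nu-\beta h$ and $m_3=\nu$ for every $x$. These lines meet at $1-y'$. If also $x=x_0$, then $m_1-m_2=D$, which vanishes at $x'$. This proves the first two identities.

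At $(x_0,y_0)$, the residual of the third cell at the knot $1-y_0$ is $y_0-y_1$. The residual of the middle cell there is $O(\delta)$, and that cell has length $1-O(\delta)$. Differentiating $(m_3-m_2)(1-\Psi_2)=0$ and using (3) gives
$$\beta\,\partial_y\Psi_2=\Big(1-\frac{y_1}{y_0}\Big)\Big(\frac{6y'}{y_0}-2\Big)+O(\delta)\ne0.$$
Continuity and rationality follow from the formulas. ∎

*Proof of Theorem 2.*

**Step 1: The program.** A program has finitely many labels and one register $k\ge0$. Each nonhalting label $s$ specifies $a,b\in\{1,2,3\}$ and, for each $0\le j<b$, a successor $s_j$ and a constant $e_j\in\{0,1,2\}$. Its instruction is
$$(s,\;bu+j)\longmapsto(s_j,\;au+e_j).\tag{8}$$

Such programs simulate two counter machines, with counters $i_1,i_2$ stored as $2^{i_1}3^{i_2}$. An increment is a multiplication. A conditional decrement is a division, followed by an instruction that restores the register if the remainder was nonzero. By the universality of two counter machines [12], there are a fixed program, a starting label, and a computable $k(M)$ such that the program halts from $k(M)$ exactly when $M$ halts on empty input.

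Make a *left* and a *right* copy of each label, and let every instruction switch sides. We describe the left labels. The right labels are treated by reflection.

**Step 2: The loops.** Put $\Gamma=2^{605}$ and $\delta'=4\Gamma\delta$. Fix $\delta$ small enough for Lemma 5, for $\delta'<\epsilon/2$, and for one absolute requirement in Step 7.

Give each label $s$ a rational base point $z_s=(x_s,y_s)\in J^2$. At a halting label, place a station at $z_s$ aimed at $(1/4,1/4)$. At a nonhalting left label, place a cycle of 605 stations starting at $z_s$. Take its $x$ ratios from Lemma 4 with exponent $b$, and its $y$ ratios with exponent $-a$. In offsets $(\xi,\upsilon)$ from $z_s$, one circuit acts by
$$\xi\mapsto\lambda^b\xi\,(1+O(|\xi|)),\qquad \upsilon\mapsto\lambda^{-a}\upsilon\,(1+O(|\upsilon|)).\tag{9}$$

Choose the base points successively, avoiding finitely many values in each coordinate, so that all stations have distinct $x$ coordinates and distinct $y$ coordinates. All these coordinates lie in the interior of $Z=[\delta/(2\Gamma),2\Gamma\delta]$.

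**Step 3: The connections.** Fix a branch $j$ of a left label $s$, with successor $s'$. An exit $\Psi$ will send $z_s$ to a rational point $(x',y')\in J^2$. There a *relay* station, with map $R_\eta$, is aimed at $(x_{s'}+L\eta,\;y_{s'})$. The rational constants $L\ge1$ and $\eta>0$ are common to all branches.

We choose $x'$, $L$ and $y'$ using the maps at $\eta=0$. Restrict $y'$ to a compact neighborhood of $y_{s'}$ in $J$. Since $w(1)=0$, we can choose $x'$ so close to $x_{s'}$ that, for all these $y'$, both partial derivatives of the first component of $R_0\circ\Psi$ at $z_s$ have absolute value at most $1/100$.

The second component of $R_\eta\circ\Psi$ does not depend on $\eta$. It equals $y_{s'}$ identically on the line $y=y_s$, and its $y$ derivative at $z_s$ is
$$\gamma(y')=w(y_{s'}/y')\,\partial_y\Psi_2(z_s).$$
By Lemma 5, $\gamma$ is continuous and changes sign at $y_{s'}$. It therefore takes every sufficiently small positive value. Choose $L$ large enough for all branches, and then choose each $y'$ rational with
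$$0.99<L\lambda^{e_j}\gamma(y')<1.01.\tag{10}$$
All these choices range over open sets, so the station coordinates can be kept distinct.

**Step 4: The windows.** Around each coordinate of each station, take a closed *window* of rational radius $r$, and assign it that station's cubic. A window for $y$ is placed at $t=1-y$ in the domain. Choose $r$ so that the windows are disjoint, lie in the interior of $Z\cup(1-Z)$, and have total length below $\delta/100$.

The constant $\eta$ is now taken sufficiently small. In Step 5, implied constants may depend on the earlier choices, but not on $\eta$ or on the register.

At the base of each nonhalting left label, replace the $x$ window by the following smaller ones:

- $x_s+[0,\,2\eta\lambda^{-b}]$, which keeps the station's cubic;
- $x_s+\eta\lambda^{-j}[\tfrac12,2]$ for $0\le j<b$, which carries the cubic $A^\sharp$ of branch $j$.

These are disjoint because $\lambda>4$. By Lemma 2, there is a rational $C^2$ piecewise cubic $U$ that equals the assigned cubic on every window and vanishes outside $Z\cup(1-Z)$.

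**Step 5: The simulation.** For a left label $s$, say that $z_s+(\xi,\upsilon)$ *represents* $(s,k)$ if
$$\xi\in\eta\lambda^{-k}[0.8,1.2],\qquad \upsilon\in L\eta\,[0.9,1.1].\tag{11}$$
For a right label, exchange the coordinates. We claim that, with potential $U$, GI carries any representative of a nonhalting configuration to a representative of its successor.

Write $k=bu+j$. After $i\le u$ circuits, (9) gives
$$\xi_i=\xi\lambda^{bi}(1+O(\eta)),\qquad \upsilon_i=\upsilon\lambda^{-ai}(1+O(\eta)).\tag{12}$$
To see that this is uniform in $k$, suppose that at all earlier circuits $|\xi_i|\le2\eta\lambda^{bi-k}$ and $|\upsilon_i|\le2L\eta\lambda^{-ai}$. The relative errors in (9) are then bounded by geometric series with sum $O(\eta)$. This gives (12), which renews the two bounds when $\eta$ is small.

All offsets during a circuit are $O(\eta)$, so the intermediate points lie in the intended windows. For $i<u$ we have $0<\xi_i\le2\eta\lambda^{-b}$, and another circuit begins. For $i=u$, the first knot lies in the exit window of branch $j$.

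The exit and the relay follow. By Step 3, their result $(x,y)$ satisfies
$$|x-x_{s'}-L\eta|\le\frac{|\xi_u|+|\upsilon_u|}{100}+O(\eta^2)\le0.05L\eta,$$
$$y-y_{s'}=\upsilon_u\big(\gamma(y')+O(\eta)\big).$$
The second error is proportional to $\upsilon_u$, however small that is, because the line $y=y_s$ is mapped exactly into the line $y=y_{s'}$. By (10)–(12),
$$y-y_{s'}\in\eta\lambda^{-(au+e_j)}[0.8,1.2].$$
So $(x,y)$ represents $(s',au+e_j)$, as claimed. Taking the starting label $s$ to be a left label, define $q(M)$ by
$$(x,y)=z_s+(\eta\lambda^{-k(M)},\,L\eta).$$

**Step 6: The target.** The function
$$f_0(t)=(\tfrac14-t)_++(t-\tfrac34)_+-\tfrac1{16}$$
is centered. Let $F_0$ be its potential. By (3), its GI map is $C^1$ near the fixed point $(x,y)=(1/4,1/4)$, with zero derivative there. The map therefore contracts a square $\mathcal N$ of radius at most $1/100$ about that point. Take $\eta$ small enough that the halting stations send all representatives into $\mathcal N$.

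Let $F_1$ be symmetric about $1/2$, equal to $0$ on $Z$, and equal to $F_0$ on $[0,\delta/(4\Gamma)]$ and $[\delta',1/2]$. Fill the gaps by Lemma 2. After rescaling $t$ by $\delta$ and $F_1$ by $\delta^2$, the two gaps near $0$ are fixed and their boundary data are bounded. Thus $F_1''$ is bounded independently of $\delta$, and $\|F_1''-f_0\|_2=O(\sqrt\delta)$ with an absolute constant.

Choose a rational $\kappa>0$ with $\|\kappa U''\|_2\le\sqrt\delta$. Put $F_2=F_1+\kappa U$ and $f_2=F_2''$, and define
$$f(t)=t+\sigma\big(f_2(t)-\tfrac3{16}\big),\qquad f^*(t)=t+\sigma\big(f_0(t)-\tfrac3{16}\big).$$
Both functions fix $0$ and $1$. For small rational $\sigma>0$, they are rational PLHs with slopes in $[1-\epsilon,1+\epsilon]$. Since $F_2=F_0$ on $[\delta',1-\delta']$, they agree on that interval, and (2) gives (b).

On the windows $F_2=\kappa U$, so the knots of GI on $f$ follow Step 5. If $M$ halts, they enter $\mathcal N$ and the iterates converge uniformly to $f^*$. Otherwise they remain in $Z\cup(1-Z)$ and pass infinitely often from a base to a relay, so they do not converge.

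All steps are tame. At a station, neither coordinate shrinks by more than a third, by Lemma 3. At an exit, each coordinate changes by at most two percent. An inward move has length at most $1/4+O(\eta)$, while the middle cell has length at least $7/8$. Inside $\mathcal N$, moves have length at most $0.02$ and cells have length at least $0.24$. This proves (c).

**Step 7: Optimality.** It remains to show that $f_0$ is the unique best approximant to $f_2$. The difference $g=f_2-f_0$ is supported on $[0,\delta']$ and $[1-\delta',1]$. By (2), it is orthogonal to affine functions on each of these intervals. Also $\|g\|_2=O(\sqrt\delta)$, with an absolute constant.

Let $p$ be continuous and piecewise linear with at most three cells. If $p$ is affine on both end intervals, then
$$\|f_2-p\|_2^2=\|g\|_2^2+\|f_0-p\|_2^2.$$
Otherwise $p$ has at most one knot in $[1/8,7/8]$, so it is affine on $[1/8,3/8]$ or on $[5/8,7/8]$. On each of these, $f_2=f_0$ has a corner at the midpoint. Hence $\|f_2-p\|_2$ is at least an absolute positive constant. We required $\delta$ to be small enough that this constant exceeds $\|g\|_2$. This proves (a). ∎

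*Proof of Corollary 3.* The first claim follows from Theorem 2(c). In a nonhalting run every iterate is affine on $[1/8,7/8]$, so its uniform distance from $f^*$ exceeds some fixed rational $d_0>0$. Tame runs can be simulated in rational arithmetic. A computable time bound would therefore decide the halting problem.

For the last claim, fix $M$ and put $u_0=1/3$. While $u_i\ge1.5\delta$, choose a rational $u_{i+1}\in(0.7u_i,0.8u_i)$ outside $[0.24,0.26]$, such that neither $u_{i+1}$ nor $1-u_{i+1}$ lies in a window. The bound on the total window length makes this possible.

Place a station at each $(u_i,u_i)$, aimed at the next, and aim the last at the point defining $q(M)$. All the new ratios lie in $[2/3,1)$. Splice these cubics into $F_2$ within small neighborhoods of the new coordinates, and decrease $\sigma$ to restore monotonicity. This computes from $M$ a rational PLH on which GI passes by tame steps from the uniform partition to $q(M)$. Its knots then move as before. ∎

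## 3 Conclusion

The local convergence theorem of [1] has no effective global counterpart for general PLH targets. Three cells and one rational target already give an undecidable basin and training times beyond every computable bound. On sampled data, the worst case is comparable in its exponent to enumerating all partitions. Special Rules cannot remove these examples unless they also intervene on tame steps.

These are worst case results, and they are consistent with the favorable experiments of [1]. They do not cover variants that alter tame steps, such as damping or line search. Our targets also have more cells than the approximant. We have not settled whether convergence is decidable when the two numbers agree, or when the approximant has only two cells.
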